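\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\title{\bf The decay rate of a beam damped on a shrinking interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the Bernoulli--Euler beam, hinged at $0$ and sliding at $1$, with a uniform viscous damper on $[\xi,\xi+\frac1n]$. We determine its decay rate for every gain and every $n$, up to constants that depend only on a lower bound for $\xi$. No other nonnegative damping profile on this interval does better by more than such a constant. The best rate has order $1$ or $1/n$ at rational points, $1/\sqrt n$ at badly approximable points and, in measure with respect to $\xi$, $1/(\sqrt n\log n)$. For a fixed gain we compute the limit of the rate as $n\to\infty$. At a rational point with odd numerator and for small gains, this limit is less than a third of the rate of the point damper.
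\end{abstract}

{\small\noindent{\bf Keywords}: Beam equation, Internal damping, Pointwise damping, Decay rate, Diophantine approximation.\\
{\bf AMS Subject Classifications}: 93D15, 35B40, 74K10, 11J70.}

\section{Introduction}

This paper deals with the speed at which a very short damper can bring a beam to rest. The system under study is
\begin{equation}\label{e1}
\frac{\partial^2u}{\partial t^2}+\frac{\partial^4u}{\partial x^4}+a\,n\chi_n(x)\frac{\partial u}{\partial t}=0,\qquad 0<x<1,\quad t>0,
\end{equation}
\begin{equation}\label{e2}
u(0,t)=\frac{\partial^2u}{\partial x^2}(0,t)=\frac{\partial u}{\partial x}(1,t)=\frac{\partial^3u}{\partial x^3}(1,t)=0,
\end{equation}
with initial data of finite energy. Here $\chi_n$ is the characteristic function of $[\xi,\xi+\frac1n]\subset(0,1]$, and the gain $a>0$ is the total amount of damping. For fixed $a$, the coefficient tends to the point damper $a\delta_\xi$. The amplitudes of the free modes at $\xi$ are
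$$s_k=\Big|\sin\frac{k\pi\xi}{2}\Big|,\qquad k=1,3,5,\dots$$
Fractions $p/q$ will always be in lowest terms.

The passage from internal to pointwise \emph{controls} was studied by Fabre and Puel \cite{FP} for the string, by Abdelli and Ben Aissa \cite{AB} for the present beam and actuator, and by Letrouit \cite{Le} for the heat equation. Recent Diophantine cost estimates for point controls of a string are given by Ammari and Sini \cite{AS}. A remark left commented out in the arXiv source of \cite{AB} suggests, without proof, that pointwise stabilization is likewise a limit of internal stabilization.

Exponential decay under a fixed internal damper goes back to Chen, Fulling, Narcowich and Sun \cite{CFNS}. The rate was identified with the spectral abscissa by Cox and Zuazua \cite{CZ} for the string and by Ammari, Dimassi and Zerzeri \cite{ADZ} for the hinged beam. Point dampers on beams were treated by Rebarber \cite{Re} and by Ammari and Tucsnak \cite{AT}. Under (\ref{e2}), they give exponential decay exactly when $\xi=p/q$ with $p$ odd. For the wave equation, Joly \cite{Jo} studied dampers that concentrate at the boundary, and the optimization of dampers is considered in \cite{CC,HH,TT}. To our knowledge, the size of the decay rate of (\ref{e1})--(\ref{e2}) as a joint function of $a$, $\xi$ and $n$ has not been determined.

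Our aim is to find the best decay rate that can be obtained from $[\xi,\xi+\frac1n]$, and a gain that produces it. We prove that the rate of (\ref{e1})--(\ref{e2}) is comparable to
\begin{equation}\label{law}
\min\Big\{\frac1a,\ a\inf_{k\ \mathrm{odd}}\Big(\frac{s_k^2}{1+a^2/k^2}+\frac{k^2}{n^2}\Big)\Big\},
\end{equation}
with constants depending only on a lower bound for $\xi$. The upper bound holds for every positive measure of mass $a$ on the interval. Each term has a mechanical meaning. The term $1/a$ is the slow creep of an overdamped beam. The denominator $1+a^2/k^2$ says that a strong damper acts as a support, an effect familiar for single modes of cables \cite{Kr}. The last term comes from the rotation of the beam inside the damper.

Formula (\ref{law}) gives the following orders of magnitude. The third line holds in measure, in the sense of Theorem \ref{best}.
\begin{center}
\begin{tabular}{l|c|c|c}
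point $\xi$ & rate for fixed $a$ & best rate & obtained with $a=$\\ \hline
$p/q$, $p$ odd & $1$ & $1$ & $1$\\
badly approximable & $1/n$ & $1/\sqrt n$ & $\sqrt n$\\
typical & $1/n$ & $1/(\sqrt n\log n)$ & $\sqrt n/\log n$\\
$p/q$, $p$ even & $1/n^2$ & $1/n$ & $n$
\end{tabular}
\end{center}
In the last three cases, the scaling that leads to a point damper is thus far from optimal. In the first case it has the right order, but for small $a$ the rates do not converge to the rate of the point damper. The loss is governed by the best constant in the inverse inequality of \cite{FP,AB}, which is $1/4$.

Large gains put the problem outside the range of first order perturbation theory. We use instead a Schur complement, with estimates that hold for every damper. They also show that the decay rate of this beam is bounded by an absolute constant over all viscous dampers. For the string there is no such bound, by a theorem of Castro and Cox \cite{CC}.

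The paper is organized as follows. Section 2 reduces the resolvent to a scalar function near each eigenfrequency. Section 3 estimates the decay rate of an arbitrary damper. Formula (\ref{law}) is proved in Section 4 and optimized in Section 5. In Section 6 we let $n$ tend to infinity with a fixed gain.

\section{Well-posedness and estimates near an eigenfrequency}

Unless a dependence is indicated, $c$ and $C$ denote positive absolute constants. We use the complex Hilbert spaces
$$V=\{u\in H^2(0,1):\ u(0)=u'(1)=0\},\qquad \|u\|_V=\|u''\|_{L^2},\qquad \mathcal H=V\times L^2(0,1).$$
A \emph{damper} is a nonzero finite positive Borel measure $\alpha$ on $(0,1]$. It takes the place of $an\chi_n\,dx$ in (\ref{e1}). We put
$$U=L^2(\alpha),\qquad (f,g)=\int fg\,d\alpha,\qquad J=\int x^2\,d\alpha .$$
The pairing $(\cdot,\cdot)$ is bilinear. Regarding $\partial_x^4u$ and $\alpha v$ as elements of $V'$, define
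$$\A(u,v)=(v,-\partial_x^4u-\alpha v),\qquad D(\A)=\{(u,v)\in V\times V:\ \partial_x^4u+\alpha v\in L^2(0,1)\}.$$
Then $\re\langle\A Y,Y\rangle=-\|v\|_U^2$ for $Y=(u,v)$. Moreover $\A$ has the compact inverse
\begin{equation}\label{inv}
\A^{-1}(f,g)=(-Qf-Pg,\ f),
\end{equation}
where $\langle Qf,\varphi\rangle_V=\int f\bar\varphi\,d\alpha$ and $\langle Pg,\varphi\rangle_V=\int g\bar\varphi\,dx$ for $\varphi\in V$. Hence $\A$ generates a contraction semigroup. Its spectrum consists of eigenvalues and is symmetric about the real axis. The \emph{decay rate} is
$$\omega(\alpha)=-\lim_{t\to\infty}\frac1t\log\|e^{t\A}\| .$$
Every eigenvalue $\zeta$ satisfies $\omega(\alpha)\le-\re\zeta$.

In the sequel $j$ and $k$ are odd integers. In this section they may have either sign. Set
$$\mu_j=\frac{|j|\pi}2,\qquad \lambda_j=\operatorname{sgn}(j)\,\mu_j^2,\qquad b_j(x)=\sin\mu_jx .$$
The vectors $\Phi_j=(b_j/(i\lambda_j),\,b_j)$ form an orthonormal basis of $\mathcal H$. Let $Y=(u,v)\in V\times V$ and $G\in\mathcal H$ have coordinates $y_j$ and $g_j$. Then $y_j=\int_0^1(i\lambda_ju+v)b_j\,dx$, and $(iz-\A)Y=G$ is equivalent to
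\begin{equation}\label{modal}
i(z-\lambda_j)y_j+(v,b_j)=g_j\qquad\text{for all }j .
\end{equation}
The symmetric partial sums of $\sum y_jb_j$ converge to $v$ in $V$, hence in $U$.

Let $\Delta_k$ be the interval of real numbers for which $\lambda_k$ is a nearest point of the sequence $(\lambda_j)$, and let
$$\Omega_k=\{z\in\mathbb C:\ \operatorname{dist}(\re z,\Delta_k)\le1\}.$$
For $j\ne k$ we have $|\lambda_j-\lambda_k|\ge\frac\pi4(\mu_j+\mu_k)|j-k|>4$. Thus $\Delta_k$ contains $[\lambda_k-|k|,\lambda_k+|k|]$. For $z\in\Omega_k$ we get $|\lambda_j-z|\ge\frac14|\lambda_j-\lambda_k|\ge1$, and
\begin{equation}\label{sum}
\sum_{j\ne k}\frac{(\mu_j+\mu_k)^2}{|\lambda_j-z|^2}\le\frac{256}{\pi^2}\sum_{j\ne k}\frac1{(j-k)^2}<25 .
\end{equation}
For such $z$, define
$$K_k(x,y;z)=\sum_{j\ne k}\frac{b_j(x)b_j(y)}{\lambda_j-z},\qquad N_k(z)f=\int K_k(\cdot,y;z)f(y)\,d\alpha(y).$$
The operator $N_k(z)$ acts on $U$. It is holomorphic in $z$, symmetric for $(\cdot,\cdot)$, and self-adjoint when $z$ is real. Since $|b_j|\le1$ and $\|b_j\|_U\le\mu_j\sqrt J$, inequality (\ref{sum}) gives, for $z,z'\in\Omega_k$,
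\begin{equation}\label{lip}
\begin{split}
\|N_k(z)-N_k(z')\|&\le25J|z-z'|,\\
|K_k(x,y;z)-K_k(x,y;z')|&\le25\mu_k^{-2}|z-z'| .
\end{split}
\end{equation}
Whenever $W=(1+iN_k(z))^{-1}$ exists, we put
$$w=Wb_k,\qquad d_k(z)=i(z-\lambda_k)+(w,b_k).$$
For real $z$ the inverse always exists, and
\begin{equation}\label{real}
\|W\|\le1,\qquad \|w\|_U^2=\re d_k(z),\qquad d_{-k}(-z)=\overline{d_k(z)} .
\end{equation}

\begin{proposition}\label{schur}
Let $z\in\Omega_k$ and suppose that $W$ exists with $\|W\|\le2$. If $d_k(z)=0$, then $iz$ is an eigenvalue of $\A$. Otherwise $iz$ is in the resolvent set and
$$\|(iz-\A)^{-1}\|\le1+50J+\frac{(1+5\sqrt J\,\|w\|_U)^2}{|d_k(z)|}.$$
\end{proposition}

\begin{proof}
Suppose that (\ref{modal}) holds. For $j\ne k$ we have $y_j=i(g_j-(v,b_j))/(\lambda_j-z)$, so (\ref{sum}) gives
$$\|Y\|\le|y_k|+\|G\|+5\sqrt J\,\|v\|_U .$$
Put $S=\sum_{j\ne k}g_jb_j/(\lambda_j-z)$, so that $\|S\|_U\le5\sqrt J\,\|G\|$. Substitution in $v=\sum y_jb_j$ gives $(1+iN_k(z))v=y_kb_k+iS$. Using also the equation of index $k$, we find
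$$v=y_kw+iWS,\qquad d_k(z)\,y_k=g_k-i(S,w).$$
If $d_k(z)\ne0$, these relations bound $\|Y\|$ by the stated multiple of $\|G\|$. In particular $iz$ is not an eigenvalue.

If $d_k(z)=0$, define $Y=(u,v)\in\mathcal H$ by $y_k=1$ and $y_j=-i(w,b_j)/(\lambda_j-z)$ for $j\neq k$. Then $i(z-\lambda_j)y_j+(w,b_j)=0$ for every $j$. Subtracting the equations of indices $j$ and $-j$ shows that $v=izu\in V$. In $U$ we have $v=b_k-iN_k(z)w=w$. So (\ref{modal}) holds with $G=0$.
\end{proof}

\begin{lemma}\label{kernel}
Let $k>0$ and $z\in\Delta_k$. Then $|K_k(x,y;z)|\le C/k$ on $[0,1]^2$, and $K_k$ is Lipschitz in $x$ and in $y$ with constant $C$. If $x_0\in(0,1)$ is a zero of $b_k$, then
$$K_k(x_0,x_0;\lambda_k)\le-\frac1{6\mu_k}.$$
\end{lemma}

\begin{proof}
Write $z=\mu^2$. The Green functions of $-\partial_x^2\mp\mu^2$ on $V$ give, for $x\le y$,
\begin{equation}\label{green}
K_k=\frac{\sin\mu x\,\cos\mu(1-y)}{2\mu\cos\mu}-\frac{\sinh\mu x\,\cosh\mu(1-y)}{2\mu\cosh\mu}-\frac{b_k(x)b_k(y)}{\mu_k^2-\mu^2}.
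\end{equation}
The closed disc $|\mu-\mu_k|\le2\pi/3$ contains $\sqrt z$ for all $z\in\Delta_k$. It contains no square root of any $\lambda_j$ with $j\neq k$, so the series defining $K_k$ is holomorphic in $\mu$ there. On its boundary, $\im\mu$ is bounded and
$$|\mu|\ge ck,\qquad|\mu_k^2-\mu^2|\ge ck,\qquad|\cos\mu|\ge c,\qquad|\cosh\mu|\ge ce^{|\re\mu|}.$$
By (\ref{green}) and symmetry in $(x,y)$, the size and Lipschitz bounds hold on this circle. The maximum principle, applied to $K_k$ and to its increments in $x$ and $y$, extends them to the disc.

Now take $x=y=x_0$ and let $\mu\to\mu_k$. The last term of (\ref{green}) is zero. The first tends to zero, since its numerator has a double zero and its denominator a simple one. The second tends to
$$-\frac{1}{2\mu_k\,\big(\coth\mu_kx_0+\tanh\mu_k(1-x_0)\big)},$$
and the sum in parentheses is less than $3$ because $\mu_kx_0\ge\pi$.
\end{proof}

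\section{The decay rate of an arbitrary damper}

We first show that there is always a slow eigenvalue.

\begin{lemma}\label{slow}
For every damper, $\A$ has an eigenvalue of modulus at most $C/(1+J)$.
\end{lemma}

\begin{proof}
The functions $\varphi_k=\sqrt2\,b_k/\mu_k^2$, $k>0$, form an orthonormal basis of $V$. We have $P\varphi_k=\mu_k^{-4}\varphi_k$. Since $|b_k(x)|\le\mu_kx$ and $b_1(x)\ge x$,
$$\langle Q\varphi_k,\varphi_k\rangle_V\le2J\mu_k^{-2},\qquad\langle Q\varphi_1,\varphi_1\rangle_V\ge2J\mu_1^{-4}.$$
So $P$ and $Q$ are nonnegative trace class operators on $V$. The Fredholm determinant $D(\zeta)=\det(1+\zeta Q+\zeta^2P)$ is entire, and its zeros are eigenvalues of $\A$. We refer to \cite{Si} for the standard properties of determinants.

Let $H=|\zeta|Q+|\zeta|^2P$. By the Cauchy--Schwarz inequality, $\zeta Q+\zeta^2P=H^{1/2}ZH^{1/2}$ with $\|Z\|\le1$. Hence $|D(\zeta)|=|\det(1+ZH)|\le\det(1+H)$. Hadamard's inequality bounds the last determinant by the product of the diagonal entries, so
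$$|D(\zeta)|\le\prod_{k>0}\Big(1+\frac{(1+J)|\zeta|}{\mu_k^2}\Big)^2=\cosh^2\sqrt{(1+J)|\zeta|}.$$
The function $E(\zeta)=D(\zeta/(1+J))$ therefore satisfies $E(0)=1$ and $\log|E(\zeta)|\le2\sqrt{|\zeta|}$. On the other hand $\det(1+H)\ge1+\langle H\varphi_1,\varphi_1\rangle_V$, whence
$$E(1)\ge1+\mu_1^{-4}\Big(\frac{2J}{1+J}+\frac1{(1+J)^2}\Big)\ge1+\mu_1^{-4}.$$
If $E$ has no zero in $|\zeta|\le R$, where $R>1$, the Borel--Carath\'eodory inequality for $\log E$ gives $\log(1+\mu_1^{-4})\le4\sqrt R/(R-1)$. This bounds $R$ by an absolute constant.
\end{proof}

We shall use Wei's form of the Gearhart--Pr\"uss theorem \cite{We}: if $\A$ generates a contraction semigroup on a Hilbert space and $\|(iz-\A)^{-1}\|\le M$ for all real $z$, then $\|e^{t\A}\|\le e^{\pi/2-t/M}$ for $t\ge0$. Put
$$\rho(\alpha)=\min\Big\{\frac1{1+J},\ \inf_{k>0}\ \inf_{z\in\Delta_k}|d_k(z)|\Big\}.$$

\begin{theorem}\label{general}
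For every damper $\alpha$,
$$c\,\rho(\alpha)\le\omega(\alpha)\le C\rho(\alpha),\qquad \|e^{t\A}\|\le e^{\pi/2}e^{-c\,\omega(\alpha)t}\quad(t\ge0).$$
In particular $\sup_\alpha\omega(\alpha)<\infty$.
\end{theorem}

\begin{proof}
If $\rho(\alpha)>0$, Proposition \ref{schur} and (\ref{real}) bound the resolvent on the imaginary axis by $C/\rho(\alpha)$. Wei's theorem gives $\|e^{t\A}\|\le e^{\pi/2-c\rho(\alpha)t}$, and this is also true if $\rho(\alpha)=0$.

It remains to prove that $\omega(\alpha)\le C\rho(\alpha)$. By Lemma \ref{slow}, it suffices to show that $\omega(\alpha)\le2r$ whenever
$$z_0\in\Delta_k,\qquad r=|d_k(z_0)|\le\frac1{200(1+J)} .$$
For $r=0$ this follows from Proposition \ref{schur}. Let $r>0$, and denote by $W_0$ and $w_0$ the values of $W$ and $w$ at $z_0$. For $|z-z_0|\le2r$, the operator $B=N_k(z)-N_k(z_0)$ has norm at most $50Jr\le\frac12$, by (\ref{lip}). Hence $W=(1+iW_0B)^{-1}W_0$ exists, $\|W\|\le2$, and $\|w\|_U\le2\|w_0\|_U\le2\sqrt r$. The resolvent identity gives
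$$|d_k(z)-d_k(z_0)-i(z-z_0)|=|(Bw_0,w)|\le100Jr^2<r .$$
On the circle $|z-z_0|=2r$ we have $|d_k(z_0)+i(z-z_0)|\ge r$. By Rouch\'e's theorem, $d_k$ has a zero $z$ inside the circle. Then $iz$ is an eigenvalue whose real part is at least $-2r$.
\end{proof}

\section{An inverse inequality and the rate of a short damper}

From now on $k$ is positive. The inverse inequality of \cite[Section 4]{AB}, which follows \cite{FP}, rests on the first estimate below with a smaller constant. The exact constant will matter in Section 6.

\begin{lemma}\label{quarter}
For $\theta\in\mathbb R$ and $t\ge0$, let $I(\theta,t)=\int_0^1\sin^2(\theta+ty)\,dy$. Then
$$I(\theta,t)\ge\tfrac14\sin^2\theta,\qquad I(\theta,t)\ge c\min(1,t)^2 .$$
Moreover $I(-\beta,\frac32\beta)\le\frac14\beta^2$ for $\beta>0$, so the constant $\frac14$ is optimal.
\end{lemma}

\begin{proof}
We may assume $t>0$. With $Z=e^{it}\sin t/t$, we have $I=\frac12(1-\re(e^{2i\theta}Z))\ge\frac12(1-|Z|)$, which gives the second estimate. Next,
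$$I-\tfrac14\sin^2\theta=\tfrac12\Big(\tfrac34-\re\big(e^{2i\theta}(Z-\tfrac14)\big)\Big).$$
With $x=2t$, the inequality $|Z-\frac14|\le\frac34$ is equivalent to $x^2+x\sin x+4\cos x-4\ge0$. This function vanishes at $0$ and has derivative
$$(2+\cos x)\Big(x-\frac{3\sin x}{2+\cos x}\Big).$$
The last factor vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2\ge0$. This proves the first estimate. Finally $I(-\beta,\frac32\beta)\le\beta^2\int_0^1(1-\frac32y)^2dy=\beta^2/4$.
\end{proof}

For $a>0$ and $0<\xi\le\xi+\ell\le1$, put
$$T_k=a\Big(\frac{s_k^2}{1+a^2/k^2}+k^2\ell^2\Big),\qquad\Theta=\Theta(a,\xi,\ell)=\min\Big\{\frac1a,\ \inf_kT_k\Big\}.$$
Let $m_{\xi,\ell}$ be the uniform probability measure on $[\xi,\xi+\ell]$, with $m_{\xi,0}=\delta_\xi$. We can now state our main result.

\begin{theorem}\label{main}
Let $a>0$ and $0<\eta\le\xi\le\xi+\ell\le1$.

1. The uniform damper satisfies $\omega(a\,m_{\xi,\ell})\ge c\,\Theta(a,\xi,\ell)$.

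2. Every damper $\alpha$ of mass $a$ carried by $[\xi,\xi+\ell]$ satisfies $\omega(\alpha)\le C_\eta\,\Theta(a,\xi,\ell)$.
\end{theorem}

\begin{proof}
1. Write $m=m_{\xi,\ell}$. We have $J\le a$ and $\Theta\le\min(1/a,2a)$, so $1/(1+J)\ge\Theta/4$. By Theorem \ref{general}, we must show that $r=|d_k(z)|$ is at least $c\,\Theta$ for $z\in\Delta_k$. We may assume that
$$r\le\gamma^2\min(a,1/a),$$
where $\gamma>0$ is a small absolute constant.

By (\ref{real}), $\|w\|_{L^2(m)}\le\sqrt{r/a}$ and $\int|w|\,d\alpha\le\sqrt{ar}\le\gamma$. We have $w=b_k-ih$ with $h=N_k(z)w$. Lemma \ref{kernel} shows that $|h|\le C\sqrt{ar}/k$ and that $h$ is Lipschitz with constant $C\gamma$. Using Lemma \ref{quarter}, we obtain
\begin{equation}\label{small}
s_k+\min(1,k\ell)\le C\|b_k\|_{L^2(m)}\le C\sqrt{\frac ra}\,\Big(1+\frac ak\Big)\le C\gamma .
\end{equation}
In particular
\begin{equation}\label{r1}
r\ge c\,\frac{as_k^2}{1+a^2/k^2}.
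\end{equation}
If $\gamma$ is small, (\ref{small}) also gives $|b_k|\le s_k+\mu_k\ell\le\frac12$ on $[\xi,\xi+\ell]$. On this interval $b_k'$ then has a constant sign and $|b_k'|\ge k$. For $\gamma$ small, $\re w=b_k+\im h$ is therefore monotone there, with slope at least $k/2$ in modulus. Its variance under $m$ is at least $k^2\ell^2/48$. Hence
\begin{equation}\label{r2}
r\ge a\|w\|_{L^2(m)}^2\ge\frac{ak^2\ell^2}{48}.
\end{equation}
From (\ref{r1}) and (\ref{r2}) we get $r\ge cT_k\ge c\,\Theta$.

\medskip
2. Write $\alpha=am$, where $m$ is now any probability measure on $[\xi,\xi+\ell]$. Since $J\ge\eta^2a$, Lemma \ref{slow} gives
\begin{equation}\label{creep}
\omega(\alpha)\le C_\eta/a .
\end{equation}
We fix $k$ and prove that $\omega(\alpha)\le C_\eta T_k$.

{\bf Case 1: $a\le k$.} By (\ref{real}), $|d_k(\lambda_k)|\le\|b_k\|_U^2\le a(s_k+\mu_k\ell)^2\le CT_k$. Theorem \ref{general} gives the result.

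{\bf Case 2: $a>k$.} By (\ref{creep}) we may assume that $aT_k\le\gamma^2$, where $\gamma\in(0,1)$ is small in terms of $\eta$. Since $aT_k\ge\frac12k^2s_k^2+k^4\ell^2$, we have
\begin{equation}\label{near}
s_k+\mu_k\ell\le\frac{C\sqrt{aT_k}}k\le\frac{C\gamma}k .
\end{equation}
We shall evaluate $d_k$ at an eigenfrequency of the beam constrained by $\int u\,dm=0$.

There is a zero $x_0\in[0,1)$ of $b_k$ with $|\xi-x_0|\le s_k/k$. By (\ref{near}), the whole interval $[\xi,\xi+\ell]$ lies within $C\gamma/k^2$ of $x_0$. In particular $x_0\ne0$ if $\gamma$ is small. For real $z\in[\lambda_k-\gamma,\lambda_k]\subset\Delta_k$, put
$$\beta=\int b_k\,dm,\qquad L(z)=\iint K_k(x,y;z)\,dm(x)\,dm(y).$$
Lemma \ref{kernel}, (\ref{lip}) and (\ref{near}) give, for $\gamma$ small,
$$L(z)\le-\frac1{6\mu_k}+\frac{C\gamma}{k^2}\le-\frac1{12\mu_k},\qquad|\beta|\le\frac{C\sqrt{aT_k}}k .$$
So $-C\gamma^2\le\beta^2/L(z)\le0$, and the continuous map $z\mapsto\lambda_k+\beta^2/L(z)$ sends $[\lambda_k-\gamma,\lambda_k]$ into itself. Let $z$ be a fixed point. Let $F$ be the real constant function $\beta/(aL(z))$. Then
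\begin{equation}\label{F}
(F,b_k)=z-\lambda_k,\qquad a|F|\le C\sqrt{aT_k}\le C,\qquad\|F\|_U^2\le CT_k .
\end{equation}
The real function $h=b_k-N_k(z)F$ has mean zero under $m$. By Lemma \ref{kernel} it is Lipschitz with constant $\mu_k+Ca|F|\le Ck$. Hence $\|h\|_U^2\le Cak^2\ell^2\le CT_k$.

Put $\psi=h+iF$, so that $\|\psi\|_U^2=\|h\|_U^2+\|F\|_U^2\le CT_k$. We have $b_k=\psi-i(1+iN_k(z))F$, that is, $w=W\psi-iF$. By the symmetry of $W$,
$$(w,b_k)=(\psi,w)-i(F,b_k)=(\psi,W\psi)-i(\psi,F)-i(F,b_k).$$
With (\ref{F}) this gives $d_k(z)=(\psi,W\psi)-i(\psi,F)$. Thus $|d_k(z)|\le2\|\psi\|_U^2\le CT_k$, and Theorem \ref{general} completes the proof.
\end{proof}

We shall often use the elementary inequalities
\begin{equation}\label{elem}
\frac12\min\Big\{as_k^2,\frac{k^2s_k^2}a\Big\}\le\frac{as_k^2}{1+a^2/k^2}\le\min\Big\{as_k^2,\frac{k^2s_k^2}a\Big\}.
\end{equation}
Taking $\ell=0$ in Theorem \ref{main}, we obtain the rate of the point damper. The sign $\asymp$ denotes two-sided bounds.

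\begin{corollary}\label{point}
For $\eta\le\xi\le1$ and $a>0$, with constants depending only on $\eta$,
$$\omega(a\delta_\xi)\asymp\min\Big\{a\inf_ks_k^2,\ \frac1a\inf_kk^2s_k^2\Big\}.$$
\end{corollary}

\begin{remark}\label{phases}
If $\xi=p/q$ with $p$ odd, then $\mu_k\xi$ runs periodically through all odd multiples of $\pi/(2q)$ modulo $\pi$, so $\inf_ks_k=\sin(\pi/(2q))$. If $p$ is even, then $s_q=0$. If $\xi$ is irrational, the $\mu_k\xi$ are dense modulo $\pi$, so $\inf_ks_k=0$ although no $s_k$ vanishes. Thus Corollary \ref{point} is a quantitative form of the criterion of \cite{AT}. The uniform lower bound stated in \cite[Remark 4.1]{AB} holds only in the first of these three cases.
\end{remark}

\section{Estimates on the best damper}

For $\xi+\frac1n\le1$, let $\omega_n(a,\xi)$ be the decay rate of (\ref{e1})--(\ref{e2}), and let
$$\omega_n^*(\xi)=\sup\big\{\omega(\alpha):\ \alpha\text{ is a damper carried by }[\xi,\xi+\tfrac1n]\big\}.$$
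Both the mass and the shape of $\alpha$ are free. We write $\|x\|$ for the distance from a real number $x$ to $\mathbb Z$. Recall that $\xi$ is badly approximable if $\inf_{l\ge1}l\|l\xi\|>0$.

\begin{theorem}\label{best}
1. Let $\xi\in(0,1)$. Put $\theta=0$ if $\xi=p/q$ with $p$ odd, $\theta=\frac12$ if $\xi$ is badly approximable, and $\theta=1$ if $\xi=p/q$ with $p$ even. In these three cases, with constants depending only on $\xi$,
$$\omega_n(a,\xi)\asymp\min\Big\{\frac1a,\frac a{n^{2\theta}}\Big\},\qquad\omega_n^*(\xi)\asymp n^{-\theta}.$$

2. For every $\xi$ we have $\omega_n^*(\xi)\ge c/n$. If $\xi$ is irrational, then $\liminf_n\sqrt n\,\omega_n^*(\xi)$ is finite, and it is positive if and only if $\inf_kks_k>0$.

3. Let $\eta,\varepsilon\in(0,1)$. For each sufficiently large $n$, and all $\xi\in[\eta,1-\frac1n]$ outside a set of measure at most $\varepsilon$ (which depends on $n$),
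$$\omega_n^*(\xi)\asymp\omega_n\Big(\frac{\sqrt n}{\log n},\xi\Big)\asymp\frac1{\sqrt n\,\log n},$$
with constants depending only on $\eta$ and $\varepsilon$. For the same $\xi$ and any fixed $a$, we have $\omega_n(a,\xi)\asymp1/n$, with constants depending also on $a$.
\end{theorem}

\begin{proof}
Write $\Theta(a)=\Theta(a,\xi,\frac1n)$. By Theorem \ref{main}, $\omega_n(a,\xi)\asymp\Theta(a)$ and $\omega_n^*(\xi)\asymp\sup_a\Theta(a)$. Put
$$\sigma_n=\inf_k\Big(s_k^2+\frac{k^2}{n^2}\Big)^{1/2}\le\sqrt2,\qquad\tau_n=\min_{k\le n}ks_k\le1 .$$
We use (\ref{elem}) for $k\le n$, and $T_k\ge a$ for $k>n$. This gives
\begin{equation}\label{two}
\frac12\min\Big\{\frac{\tau_n^2}a,\ a\sigma_n^2\Big\}\le\Theta(a)\le\min\Big\{\frac1a,\ a\sigma_n^2\Big\}\le\sigma_n .
\end{equation}
It is also clear that
\begin{equation}\label{floor}
\Theta(a)\ge\min\Big\{\frac1a,\frac a{n^2}\Big\}.
\end{equation}
Let $x=\xi/2$, so that $2\|kx\|\le s_k\le\pi\|kx\|$. For irrational $x$, let $h_i$ be its partial quotients and $q_i$ the denominators of its convergents; see \cite[Chapter 3]{EW}. We have $\|q_ix\|\le1/q_{i+1}$, and at least one of any two consecutive denominators is odd. Consequently
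\begin{equation}\label{cf}
\sigma_n\le\frac\pi{\sqrt n}+\frac{q_{i+1}}n\qquad\text{if }q_i\le\sqrt n<q_{i+1}.
\end{equation}

1. If $p$ is odd, $\sigma_n$ and $\tau_n$ are bounded below, and (\ref{two}) applies. If $p$ is even, then $\sigma_n\le q/n$, and we use (\ref{two}) and (\ref{floor}). If $\xi$ is badly approximable, so is $x$. Then $s_k\ge c_\xi/k$ and $q_{i+1}\le C_\xi q_i$. Hence $\tau_n\asymp1$ and, by (\ref{cf}), $\sigma_n\asymp n^{-1/2}$. Again (\ref{two}) applies.

\medskip
2. The first assertion is (\ref{floor}) with $a=n$. Let $\xi$ be irrational. Given $k$, the choice $n=\lceil k/s_k\rceil$ gives $n\sigma_n^2\le3ks_k$. So
$$\liminf_nn\sigma_n^2\le3\liminf_kks_k\le3\pi,$$
where the last bound comes from the odd denominators $q_i$. By (\ref{two}), the lower limit in the statement is finite. If $\inf_kks_k=0$, it is zero, because no $s_k$ vanishes. If $\inf_kks_k>0$, then $\tau_n\ge c_\xi$ and $\sigma_n\ge c_\xi/\sqrt n$, and we take $a=\sqrt n$ in (\ref{two}).

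\medskip
3. Let $x$ be uniformly distributed in $(0,1)$ and let $B\ge1$. Consider the conditions
\begin{itemize}
\item[(a)] $l\|lx\|\ge1/(B\log n)$ for all integers $1\le l\le n$;
\item[(b)] $\|lx\|\ge1/(B\sqrt n)$ for all integers $1\le l\le\sqrt n$;
\item[(c)] $k\|kx\|\le B/\log n$ for some odd $k\le n^{1/4}$.
\end{itemize}
The event $\|lx\|<t$ has probability at most $2t$. So for $n\ge3$, the probability that (a) or (b) fails is at most $6/B$.

For (c), let $M=\lceil B^{-1}\log n\rceil$ and $R=\lfloor\frac1{10}\log n\rfloor$. Given $h_1,\dots,h_i$, the conditional probability that $h_{i+1}\ge M$ is
$$\frac{q_i+q_{i-1}}{Mq_i+q_{i-1}}\ge\frac1M .$$
For $1\le l\le R$, let $i_l$ be the first index in $\{2l-2,2l-1\}$ for which $q_{i_l}$ is odd. The event $h_{i_l+1}\ge M$ is determined by $h_1,\dots,h_{2l}$. Its conditional probability given $h_1,\dots,h_{2l-2}$ is at least $1/M$. When it occurs, $k=q_{i_l}$ satisfies $k\|kx\|\le1/M$. The probability that none of these $R$ events occurs is at most $(1-1/M)^R$, which tends to $e^{-B/10}$.

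By L\'evy's theorem \cite{EW}, $i^{-1}\log q_i\to\pi^2/(12\log2)<\frac54$ almost surely. So $q_{2R}\le n^{1/4}$ with probability tending to $1$. We can therefore fix $B=B(\varepsilon)$ such that, for large $n$, conditions (a), (b) and (c) hold for $x=\xi/2$ outside a set of $\xi$ of measure at most $\varepsilon$.

Take such an irrational $\xi$. By (a), $\tau_n\ge1/(B\log n)$. By (b), $\sigma_n\ge1/(B\sqrt n)$. Condition (b) also gives $q_{i+1}\le B\sqrt n$ in (\ref{cf}), so $\sigma_n\le(\pi+B)/\sqrt n$. For fixed $a$ it follows that $\Theta(a)\asymp\sigma_n^2\asymp1/n$. From (\ref{two}) we get
$$\Theta\Big(\frac{\sqrt n}{\log n}\Big)\ge\frac1{2B^2\sqrt n\,\log n}.$$
Inequality (\ref{two}) also gives $\Theta(a)\le C_B/(\sqrt n\log n)$ if $a\le\sqrt n/\log n$ or $a\ge\sqrt n\log n$. For the remaining $a$, we use the integer $k$ of (c):
$$\Theta(a)\le\frac{k^2s_k^2}a+\frac{ak^2}{n^2}\le\frac{\pi^2B^2}{\sqrt n\,\log n}+\frac{\log n}n .$$
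This proves the theorem.
\end{proof}

\section{Stabilization limit as $n\to\infty$}

We now keep the gain fixed and look for the exact limit of the rate. Let $\xi\in(0,1)$, let $\nu$ be a probability measure on $[-1,1]$, and for large $n$ let $m_n$ be its image under $y\mapsto\xi+y/n$. Equation (\ref{e1}) corresponds to the uniform measure on $[0,1]$. Put
$$\kappa=\inf_k\ \inf_{t\ge0}\int\sin^2(\mu_k\xi+ty)\,d\nu(y).$$

\begin{theorem}\label{limit}
For every $a>0$,
$$\lim_{n\to\infty}\omega(am_n)=\min\{\omega(a\delta_\xi),\ a\kappa\}.$$
\end{theorem}

The proof uses high frequency asymptotics of the kind found in \cite{CZ,ADZ}. We need them uniformly in the damper.

\begin{lemma}\label{high}
There are absolute constants $C_0$ and $C_1$ such that every damper $\alpha$ of mass $a$ has the following properties.

1. If $k\ge C_1a$, then $\A$ has an eigenvalue $\zeta$ with $\im\zeta\in\Delta_k$ and $\re\zeta\ge-2a$. Every such eigenvalue satisfies
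$$\big|\zeta-i\lambda_k+\|b_k\|_U^2\big|\le C_0a^2/k .$$

2. We have $\omega(\alpha)=\inf\{-\re\zeta:\ \zeta\text{ is an eigenvalue}\}\le\liminf_k\|b_k\|_U^2\le a$.

3. If $a\le1/C_1$, then $\big|\omega(\alpha)-\inf_k\|b_k\|_U^2\big|\le C_0a^2$.
\end{lemma}

\begin{proof}
Let $k\ge C_1a$ with $C_1\ge1$, and suppose that $\re z\in\Delta_k$ and $|\im z|\le2a$. By Lemma \ref{kernel} and (\ref{lip}), $\|N_k(z)\|\le Ca/k$. If $C_1$ is large, it follows that $\|W\|\le2$ and
\begin{equation}\label{pert}
\big|d_k(z)-i(z-\lambda_k)-\|b_k\|_U^2\big|\le C_0a^2/k .
\end{equation}
Take also $C_1\ge2C_0$. The disc with centre $\lambda_k+i\|b_k\|_U^2$ and radius $2C_0a^2/k\le a\le k$ then lies in the rectangle just considered. Rouch\'e's theorem and Proposition \ref{schur} give assertion 1.

Let $\omega_s$ be the infimum in assertion 2. By assertion 1, $\omega_s\le\liminf_k\|b_k\|_U^2$. We know that $0\le\omega(\alpha)\le\omega_s$. Let $0\le\theta<\omega_s$. In the strip $-\theta\le\re(iz)\le a$, inequality (\ref{pert}) gives $|d_k(z)|\ge(\omega_s-\theta)/2$ when $\re z\in\Delta_k$ and $k$ is large. By Proposition \ref{schur} and conjugation, the resolvent is bounded in this strip outside a compact set. The strip contains no eigenvalue and $\A$ is dissipative, so the resolvent is bounded in the half-plane $\re\zeta\ge-\theta$. By the Gearhart--Pr\"uss theorem \cite{Pr}, this implies $\omega(\alpha)\ge\theta$. Assertion 2 follows.

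If $a\le1/C_1$, assertion 1 applies to every $k$. Together with assertion 2, it gives assertion 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Let $\A_n$ and $\A_\infty$ be the generators for $am_n$ and $a\delta_\xi$. Since $V\subset C^1[0,1]$,
$$\Big|\int f\bar\varphi\,d(m_n-\delta_\xi)\Big|\le\frac Cn\|f\|_V\|\varphi\|_V .$$
By (\ref{inv}), the compact operators $\A_n^{-1}$ converge in norm to $\A_\infty^{-1}$. So every eigenvalue of $\A_\infty$ is a limit of eigenvalues of $\A_n$, and every finite limit point of such eigenvalues, as $n\to\infty$, is an eigenvalue of $\A_\infty$. By Lemma \ref{high}, $\limsup_n\omega(am_n)\le\omega(a\delta_\xi)$.

Fix $k$ and $t\ge0$. For each $\varepsilon>0$, the integers $l$ with $\|l\xi\|<\varepsilon$ have bounded gaps. Hence there are integers $l_n\to\infty$ with $\|l_n\xi\|\to0$ and $\pi l_n/n\to t$. With $k_n=k+2l_n$, Lemma \ref{high} gives
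$$\omega(am_n)\le a\int b_{k_n}^2\,dm_n+\frac{C_0a^2}{k_n}\longrightarrow a\int\sin^2(\mu_k\xi+ty)\,d\nu(y).$$
Thus $\limsup_n\omega(am_n)\le a\kappa$.

Conversely, choose eigenvalues $\zeta_n$ of $\A_n$ with $\im\zeta_n\ge0$ and $-\re\zeta_n\le\omega(am_n)+a/n\le2a$. Every subsequence has a further subsequence along which either $\zeta_n$ converges or $\im\zeta_n\to\infty$. In the first case the limit is an eigenvalue of $\A_\infty$, so $-\re\zeta_n\ge\omega(a\delta_\xi)-o(1)$. In the second case $-\re\zeta_n\ge a\kappa-o(1)$ by Lemma \ref{high}, because $\int b_k^2\,dm_n\ge\kappa$ for every $k$. This gives the lower bound.
\end{proof}

Unless $\xi=p/q$ with $p$ odd, both $\omega(a\delta_\xi)$ and the limit are zero. In the remaining case the answer depends on the gain.

\begin{corollary}\label{loss}
Let $\xi=p/q\in(0,1)$ with $p$ odd, and let $\beta=\pi/(2q)$. For all sufficiently large $a$, we have $\omega_n(a,\xi)\to\omega(a\delta_\xi)$ as $n\to\infty$. On the other hand,
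$$\frac14\le\lim_{a\to0}\ \lim_{n\to\infty}\frac{\omega_n(a,\xi)}{\omega(a\delta_\xi)}\le\frac14\Big(\frac\beta{\sin\beta}\Big)^2<\frac13 .$$
\end{corollary}

\begin{proof}
By Lemma \ref{quarter} and Remark \ref{phases}, $\frac14\sin^2\beta\le\kappa\le\frac14\beta^2$. For large $a$, inequality (\ref{creep}) gives $\omega(a\delta_\xi)<a\kappa$, and Theorem \ref{limit} gives the first assertion. As $a\to0$, Lemma \ref{high} gives $\omega(a\delta_\xi)=a\sin^2\beta+O(a^2)$. Since $\beta\le\pi/4$, we have $\frac14(\beta/\sin\beta)^2\le\pi^2/32<\frac13$. By Theorem \ref{limit}, the double limit is therefore $\kappa/\sin^2\beta$.
\end{proof}

\begin{remark}
The loss occurs because $\xi$ is an endpoint of the interval. For the uniform damper on $[\xi-\frac1{2n},\xi+\frac1{2n}]$, the integral defining $\kappa$ is $\frac12\big(1-\frac{\sin t}t\cos2\mu_k\xi\big)$. Let $\xi$ be as in Corollary \ref{loss}. If $\cos2\mu_k\xi\ge0$, this is at least $s_k^2$. Otherwise $q\ge3$, and it is at least $\frac12(1-\frac1\pi)>\sin^2\beta$. So $\kappa=\sin^2\beta$, while $\omega(a\delta_\xi)\le a\sin^2\beta$ by Lemma \ref{high}. The rates of the centred dampers thus converge to $\omega(a\delta_\xi)$ for every gain.
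\end{remark}

\begin{remark}
The Kirchhoff beam, mentioned at the end of \cite{AB}, behaves differently. Consider
$$\frac{\partial^2u}{\partial t^2}-\frac{\partial^4u}{\partial t^2\partial x^2}+\frac{\partial^4u}{\partial x^4}+\alpha\frac{\partial u}{\partial t}=0$$
with the conditions (\ref{e2}). The velocity $v$ is now measured in $H^1$, and the damping term of the generator has norm at most $C_\alpha\|v\|_{L^\infty}$. This is $O(1/k)$ on the normalized undamped eigenvector of index $k$. So the resolvent cannot be bounded on the imaginary axis, and the decay rate is zero for every damper.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AB} M. Abdelli and A. Ben Aissa, Pointwise controllability as limit of internal controllability for the beam equation, arXiv:1406.5681 (2014).
\bibitem{ADZ} K. Ammari, M. Dimassi and M. Zerzeri, The rate at which energy decays in a viscously damped hinged Euler--Bernoulli beam, J. Differential Equations 257 (2014), 3501--3520.
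\bibitem{AS} K. Ammari and M. Sini, Controlability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors, arXiv:2611.33568 (2026).
\bibitem{AT} K. Ammari and M. Tucsnak, Stabilization of Bernoulli--Euler beams by means of a pointwise feedback force, SIAM J. Control Optim. 39 (2000), 1160--1181.
\bibitem{CC} C. Castro and S. J. Cox, Achieving arbitrarily large decay in the damped wave equation, SIAM J. Control Optim. 39 (2001), 1748--1755.
\bibitem{CFNS} G. Chen, S. A. Fulling, F. J. Narcowich and S. Sun, Exponential decay of energy of evolution equations with locally distributed damping, SIAM J. Appl. Math. 51 (1991), 266--301.
\bibitem{CZ} S. Cox and E. Zuazua, The rate at which energy decays in a damped string, Comm. Partial Differential Equations 19 (1994), 213--243.
\bibitem{EW} M. Einsiedler and T. Ward, Ergodic Theory with a View towards Number Theory, Springer, 2011.
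\bibitem{FP} C. Fabre and J.-P. Puel, Pointwise controllability as limit of internal controllability for the wave equation in one space dimension, Portugal. Math. 51 (1994), 335--350.
\bibitem{HH} P. H\'ebrard and A. Henrot, Optimal shape and position of the actuators for the stabilization of a string, Systems Control Lett. 48 (2003), 199--209.
\bibitem{Jo} R. Joly, Convergence of the wave equation damped on the interior to the one damped on the boundary, J. Differential Equations 229 (2006), 588--653.
\bibitem{Kr} S. Krenk, Vibrations of a taut cable with an external damper, J. Appl. Mech. 67 (2000), 772--776.
\bibitem{Le} C. Letrouit, From internal to pointwise control for the 1D heat equation and minimal control time, Systems Control Lett. 133 (2019), 104549.
\bibitem{Pr} J. Pr\"uss, On the spectrum of $C_0$-semigroups, Trans. Amer. Math. Soc. 284 (1984), 847--857.
\bibitem{Re} R. Rebarber, Exponential stability of coupled beams with dissipative joints: a frequency domain approach, SIAM J. Control Optim. 33 (1995), 1--28.
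\bibitem{Si} B. Simon, Trace Ideals and Their Applications, 2nd ed., Amer. Math. Soc., 2005.
\bibitem{TT} J. Tamba\v{c}a and N. Truhar, Optimal placement and tuning of pointwise dampers for vibrating strings via a Lyapunov framework, arXiv:2606.17748 (2026).
\bibitem{We} D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, Sci. China Math. 64 (2021), 507--518.
\end{thebibliography}
\end{document}
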